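\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{Approximating Sobolev Classes on Manifolds:\\
Sharp Dependence on the Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the manifold hypothesis, the cost of approximating a function should be governed by the intrinsic geometry of the data. Tan, Mukherjee, Tang and Sch\"onlieb showed that a class of pseudo-dimension $n$ incurs an error of order at least $n^{-1/d}$ on the $W^{1,p}$ ball of a compact $d$-manifold, with a constant that is exponentially small in $d$. We determine the optimal $L^q$ error up to an absolute factor. For large $n$ it is comparable to $S\,V^{1/d+1/q-1/p}\,n^{-1/d}$, where $V$ is the volume of the manifold and $S$ is the best Sobolev constant of the Euclidean ball of unit volume. This holds for all admissible $p$ and $q$, including the non-compact critical embedding. When $q\le p$, the constant $S$ has order $\min(q,d)/\sqrt d$. We also prove a lower bound for every $n$ that needs no injectivity radius, and bounds for higher-order Sobolev classes in which the geometry enters only through dimension and volume.
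\end{abstract}

\section{Introduction}
Learning methods routinely succeed on data with a very large number of features. A common explanation is the manifold hypothesis: the data occupy a manifold of much smaller dimension $d$, and it is $d$ that sets the difficulty of the problem. The intrinsic dimension need not be small in absolute terms, however, and then a rate of convergence says little by itself. An error of $An^{-1/d}$ corresponds to a complexity of $(A/\varepsilon)^d$ at accuracy $\varepsilon$. If $A$ is known only up to a factor $2^d$, the complexity is known only up to a factor $2^{d^2}$.

We study this constant for the nonlinear width $\rho_n$ (Definition~\ref{def:width}), the least worst-case error of a class of pseudo-dimension $n$. Theorem~\ref{thm:main} gives upper and lower bounds on the width of the first-order Sobolev ball whose ratio is an absolute constant, independent of the manifold, its dimension, and both exponents.

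\subsection{Related Works}
\textbf{Pseudo-dimension widths.} \citet{MR99} found the order $n^{-k/d}$ for compactly embedded Sobolev classes on the cube; see \citet{Mal09} for further properties of this width. The closest work to ours is \citet{TMTS24}, which carries the lower bound over to compact manifolds:
\begin{equation}\label{eq:old}
\rho_n(W^{k,p}(1),L^q(M))\ge A\,(n+\log n)^{-k/d}.
\end{equation}
There $n$ must exceed a threshold involving the injectivity radius. For $k=1$ the constant $A$ is explicit and contains the factor $2^{-2d+d/p}$. For $k\ge2$ it is not explicit and depends on the metric.

\textbf{Asymptotic constants.} Orders of Kolmogorov and linear widths on manifolds are studied by \citet{GP14}. Sharp constants are known for $p=q=2$, where linear widths and entropy reduce to eigenvalue counting \citep{KSU14,AB24}, and for the recovery of Lipschitz functions from samples. \citet{Nov19} surveys this area and asks, for optimal recovery, about analogous results for general $p$ and $q$.

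\textbf{Techniques.} Our lower bound combines the counting of sign patterns, as in \citet{MR98}, with padded random partitions \citep{GKL03,LN05}. Merging the cells of such a partition to build disjointly supported test functions follows \citet{LOT14}. Our upper bound uses the principle that sets of small perimeter are concentrated on low frequencies, which \citet{KOS08} exploited in Gauss space. It also uses the adaptive dyadic partitions of \citet{BS67} and the dyadic rings of \citet{CDPX99}. Smoothing distance functions to obtain higher-order lower bounds appears in \citet{HNUW14}.

\section{Background}
Throughout, $c$ and $C$ denote positive \emph{absolute} constants, which may change from line to line. We have not optimized them.

\subsection{Pseudo-Dimension as Complexity}
Approximating classes consist of everywhere defined measurable functions, and $\sign(0)=+1$.

\begin{definition}\label{def:width}
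Given distinct points $x_1,\dots,x_m$ and thresholds $s_1,\dots,s_m\in\R$, the \emph{patterns} of a class $\gH$ are the vectors $(\sign(h(x_i)-s_i))_{i=1}^m$ with $h\in\gH$. The \emph{pseudo-dimension} $\dim_p(\gH)$ is the supremum of those $m$ for which some points and thresholds yield all $2^m$ patterns. The \emph{nonlinear $n$-width} of a set $F$ is
\[
\rho_n(F,L^q)=\inf_{\dim_p(\gH)\le n}\ \sup_{f\in F}\ \inf_{h\in\gH}\|f-h\|_q .
\]
\end{definition}

\begin{proposition}[see \citealp{AB99}]\label{prop:sauer}
If $\dim_p(\gH)\le n$ and $1\le n\le m$, then $\gH$ has at most $(em/n)^n$ patterns on any $m$ points and thresholds. The pseudo-dimension of a vector space of functions equals its dimension.
\end{proposition}

\subsection{Riemannian Geometry}
Let $M$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $d\ge1$ and volume $V$. Open geodesic balls are written $B_r(x)$, and $|\cdot|$ applied to a Euclidean set is its Lebesgue measure. Let $B\subset\R^d$ be the centered ball with $|B|=1$. Its radius $r_d$ satisfies the standard estimates
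\begin{equation}\label{eq:rd}
\sqrt d/5\le\sqrt{d/(2\pi e)}\le r_d\le\sqrt d/2 .
\end{equation}

Suppose $\Ric\ge(d-1)K$ with $K\le0$, and let $v_K(r)$ be the volume of an $r$-ball in the simply connected space of constant curvature $K$. The Bishop--Gromov theorem \citep{Pet06} says that $\vol(B_r(x))/v_K(r)$ is non-increasing in $r$ and at most $1$. On $(0,1]$ we have $\sinh s\le1.18s$, and $s^{-2}\sinh s$ is decreasing. Hence, for $r\le|K|^{-1/2}$ and $0<\lambda\le1$,
\begin{equation}\label{eq:BG}
\vol(B_r(x))\le(5r/\sqrt d)^d,\qquad
\vol(B_{\lambda r}(x))\ge\lambda^{2d}\vol(B_r(x)).
\end{equation}

By compactness, normal coordinates on $B_r(x)$ distort lengths by a factor that tends to $1$ as $r\to0$, uniformly in $x$. Fix $r_0>0$ such that on all balls of radius $3r_0$ these coordinates exist and the factor is at most $2^{1/d}$. Volumes are then distorted by a factor of at most $2$. Fix $y_1,\dots,y_L$ such that the balls $B_{r_0}(y_i)$ cover $M$. We call normal coordinates on $B_{3r_0}(y_i)$ the \emph{$i$-th chart}.

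\subsection{Sobolev Functions on Manifolds}
As in \citet{Heb00} and \citet{TMTS24}, $W^{k,p}(M)$ is the completion of $C^\infty(M)$ in the norm $\sum_{j\le k}\|\nabla^ju\|_p$, where tensors carry the Hilbert--Schmidt norm. The class to be approximated is
\[
W^{k,p}(1)=\{u\in W^{k,p}(M):\|\nabla^ju\|_p\le1\text{ for }0\le j\le k\}.
\]
A Lipschitz function on $M$ is a uniform limit of smooth functions whose Lipschitz constants exceed its own by arbitrarily little \citep{AFLR07}. We may therefore use Lipschitz test functions when $k=1$, even for $p=\infty$.

\begin{definition}
For $1\le p,q\le\infty$, put
\[
\gamma=\frac1d+\frac1q-\frac1p,\qquad q_*=\min(q,d),\qquad w_q=\frac{q_*}{\sqrt d},\qquad
S=S(d,p,q)=\sup_u\frac{\|u\|_q}{\|\nabla u\|_p},
\]
where $u$ ranges over nonzero Lipschitz functions on $\R^d$ that vanish outside $B$.
\end{definition}

For a ball of volume $v$ the corresponding constant is $Sv^\gamma$. By the Sobolev embedding theorem, $S<\infty$ exactly when $W^{1,p}(M)$ embeds continuously in $L^q(M)$, and then $\gamma\ge0$. For $p<d$ and $q=dp/(d-p)$, $S$ is the sharp Sobolev constant of $\R^d$ \citep{Tal76}. The next estimate is proved in Appendix~\ref{app:lemmas}.

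\begin{lemma}\label{lem:S}
We always have $S\ge w_q/20$. If $q\le p$, then $S\le w_q/2$.
\end{lemma}

Finally, let $u$ be Lipschitz on a flat torus, or Lipschitz with compact support in $\R^d$. Then $\|u(\cdot+z)-u\|_p\le\|z\cdot\nabla u\|_p$. A standard normal variable has $L^p$ norm at most $\sqrt p$, so for $Z\sim N(0,\sigma^2I_d)$ and $p<\infty$,
\begin{equation}\label{eq:gauss}
\big(\E\|u(\cdot+Z)-u\|_p^p\big)^{1/p}\le\sigma\sqrt p\,\|\nabla u\|_p .
\end{equation}

\section{Main Result}
We state the results first, then outline the argument and give it in full. Three Euclidean lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $M$ be a compact connected Riemannian manifold without boundary, of dimension $d$ and volume $V$. Let $1\le p,q\le\infty$ with $S(d,p,q)<\infty$. Then for all sufficiently large $n$,
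\[
c\,S(d,p,q)\,V^{\gamma}n^{-1/d}\ \le\ \rho_n(W^{1,p}(1),L^q(M))\ \le\ C\,S(d,p,q)\,V^{\gamma}n^{-1/d}.
\]
In particular, for $q\le p$ the width is within an absolute factor of $\dfrac{\min(q,d)}{\sqrt d}\,V^\gamma n^{-1/d}$.
\end{theorem}

The threshold on $n$ depends on $M$. For the lower bound there is a version with no threshold, which is insensitive to the injectivity radius and so applies uniformly to collapsing manifolds.

\begin{theorem}\label{thm:alln}
If $\Ric\ge(d-1)K$ with $K\le0$, then for all $1\le p,q\le\infty$ and every $n\ge1$,
\[
\rho_n(W^{1,p}(1),L^q(M))\ge2^{-18}\,V^{1/q-1/p}\min\Big\{1,\ \frac{w_q}{\sqrt{d|K|}},\ w_q\Big(\frac Vn\Big)^{1/d}\Big\}.
\]
The middle term is omitted when $K=0$.
\end{theorem}

For higher regularity we remove the dependence on the metric from the constant in \eqref{eq:old}, and find its order in $d$ when $q\le2\le p$. The proof is in Appendix~\ref{app:higher}.

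\begin{theorem}\label{thm:higher}
Let $k\ge1$, and define $\alpha_n$ by $\rho_n(W^{k,p}(1),L^q(M))=\alpha_nV^{1/q-1/p}(V/n)^{k/d}$.
\begin{enumerate}
\item[(a)] For all $1\le p,q\le\infty$, we have $\liminf_n\alpha_n\ge(c/\sqrt{kd})^k$.
\item[(b)] For $q\le2\le p$, we have $\limsup_n\alpha_n\le(2\pi r_d)^{-k}\le d^{-k/2}$.
\item[(c)] For $p=q=2$, we have $\liminf_n\alpha_n\ge(1-C/d)\,d^{-3k/d}\,(2\pi r_d)^{-k}$.
\end{enumerate}
\end{theorem}

Both of the usual constructions lose too much in high dimension. Disjoint balls of equal radius fill an exponentially small part of the volume, which ruins a lower bound in $L^q$ for small $q$. On the other side, piecewise constant approximation on a grid misses the factor $d^{-1/2}$ already for linear functions. What rescues both arguments is that multiplying $n$ by $C^d$ changes $n^{-1/d}$ only by an absolute factor. We can therefore spend exponentially many parameters on each cell.

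\subsection{Proof Sketch}
\begin{enumerate}
\item[\textbf{Step 1.}] A class of pseudo-dimension $n$ cannot follow the signs of $40n$ disjoint bumps, whatever their shapes.
\item[\textbf{Step 2.}] For $q\le p$ we place the bumps on cells of a random partition. For $p<q$ we use near-extremals of the Sobolev inequality. This gives the lower bounds, including Theorem~\ref{thm:alln}.
\item[\textbf{Step 3.}] On a cube, the low Fourier coefficients of the \emph{level sets} of a function determine it to accuracy $Cw_p$ in $L^p$. This yields a dictionary of $\exp(C^d)$ functions with $L^q$ error $CS$.
\item[\textbf{Step 4.}] We use this dictionary on an adaptive family of dyadic cubes. The family may have unbounded depth, but its pseudo-dimension is at most $C^d$ per cube.
\end{enumerate}

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:alln}}

\noindent\textbf{Step 1. Signed bumps.} In Steps 1 and 2, let $N=40n$.

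\begin{lemma}\label{lem:sign}
Let $A_1,\dots,A_N\subset M$ be disjoint measurable sets, and let $\phi_i\ge0$ be bounded measurable functions with $\|\phi_i\|_{L^q(A_i)}\ge b>0$. For each $a\in\{\pm1\}^N$, let $f_a$ be a function equal to $a_i\phi_i$ on $A_i$ for all $i$. Then $\rho_n(\{f_a\},L^q)\ge b(N/4)^{1/q}$.
\end{lemma}

\begin{proof}
Let $\dim_p(\gH)\le n$, and choose any $h_a\in\gH$ for each $a$. For $x\in A_1\times\dots\times A_N$, let $W(a,x)$ count the indices $i$ with $\sign h_a(x_i)\ne a_i$. For uniform $a$ and any $\Sigma\subset\{\pm1\}^N$, Massart's inequality \citep{BLM13} gives $\E_a\max_{\sigma\in\Sigma}\langle a,\sigma\rangle\le\sqrt{2N\log|\Sigma|}$. By Proposition~\ref{prop:sauer},
\[
N-2\,\E_aW(a,x)\le\sqrt{2Nn\log(40e)}\le N/2 .
\]
Thus $\E_aW(a,x)\ge N/4$ for every $x$.

At any point of $A_i$ where $\sign h_a\ne a_i$ we have $|f_a-h_a|\ge\phi_i$. For $q<\infty$, draw $x_i$ from $A_i$ with density proportional to $\phi_i^q$. Then $\|f_a-h_a\|_q^q\ge b^q\,\E_xW(a,x)$, which is at least $b^qN/4$ for some $a$. For $q=\infty$, fix $b'<b$ and draw $x_i$ uniformly from $A_i\cap\{\phi_i>b'\}$. Some $a$ has $\E_xW(a,x)>0$, and then $\|f_a-h_a\|_\infty\ge b'$.
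\end{proof}

\noindent\textbf{Step 2a. Bumps from a random partition.} Put
\[
r=\min\Big\{|K|^{-1/2},\ \frac{\sqrt d}{1600}\Big(\frac Vn\Big)^{1/d}\Big\},\qquad
t=\min\Big\{1,\frac{rq_*}{4d}\Big\},\qquad\theta=4^{-q_*}.
\]
Let $z_1,z_2,\dots$ be independent uniform points of $M$, and set
\[
G_j=B_{r-2t}(z_j)\setminus\bigcup_{i<j}B_r(z_i).
\]
Distinct sets $G_j$ are at distance at least $2t$. A point $x$ lies in $\bigcup_jG_j$ exactly when the first $z_j$ to fall in $B_r(x)$ falls in $B_{r-2t}(x)$. By \eqref{eq:BG} and the inequality $1-s\ge4^{-s}$ on $[0,1/2]$, this has probability
\[
\frac{\vol(B_{r-2t}(x))}{\vol(B_r(x))}\ge\Big(1-\frac{q_*}{2d}\Big)^{2d}\ge\theta .
\]
Fix an outcome with $\sum_j\vol(G_j)\ge\theta V$. Again by \eqref{eq:BG}, $\vol(G_j)\le320^{-d}V/n\le\theta V/(2N)$.

Merge consecutive sets $G_j$ until the volume first reaches $\theta V/(2N)$, and then start a new group. Each group has volume less than $\theta V/N$, so we can complete $N$ groups $A_1,\dots,A_N$. They are at mutual distance at least $2t$, so the functions
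\begin{equation}\label{eq:Fa}
F_a=\sum_{i=1}^Na_i\big(1-\dist(\cdot,A_i)/t\big)_+
\end{equation}
satisfy $|F_a|\le1$, $|\nabla F_a|\le1/t$, and $F_a=a_i$ on $A_i$. Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:Fawidth}
\rho_n(\{F_a\},L^q)\ge(\theta V/8)^{1/q}\ge V^{1/q}/32 .
\end{equation}
Since $t\le1$, the functions $tV^{-1/p}F_a$ obey the constraints of $W^{1,p}(1)$. The width of $W^{1,p}(1)$ is therefore at least $tV^{1/q-1/p}/32$. Substituting $t$ proves Theorem~\ref{thm:alln}. With Lemma~\ref{lem:S}, it also proves the lower bound of Theorem~\ref{thm:main} for $q\le p$.

\medskip
\noindent\textbf{Step 2b. Bumps from Sobolev extremals.} Let $p<q$, so that $0\le\gamma<1/d$. Let $n$ be large and put $r=(\sqrt d/10)(V/N)^{1/d}$. The doubles of a maximal family of disjoint $r$-balls cover $M$. By \eqref{eq:BG}, the family contains at least $N$ balls $A_1,\dots,A_N$.

A Euclidean $r$-ball has volume at least $5^{-d}V/N$, so its Sobolev constant is at least $S(V/N)^\gamma/5$. Transplant a nonnegative near-extremal $u$ to each $A_i$ by normal coordinates. The distortion tends to $1$ as $n\to\infty$, and $\|u\|_p\le r\|\nabla u\|_p$ by integration along half-chords. For large $n$ we thus obtain Lipschitz functions $\phi_i\ge0$, vanishing outside $A_i$, with
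\[
\|\phi_i\|_p\le\|\nabla\phi_i\|_p=N^{-1/p},\qquad
\|\phi_i\|_q\ge\tfrac1{10}S(V/N)^\gamma N^{-1/p}.
\]
All sums $\sum_ia_i\phi_i$ lie in $W^{1,p}(1)$. By Lemma~\ref{lem:sign}, the width is at least $SV^\gamma N^{-1/d}/40\ge SV^\gamma n^{-1/d}/1600$. This completes the lower bound.

\medskip
\noindent\textbf{Step 3a. Encoding level sets on a cube.} We turn to the upper bound. If $q<p$, H\"older's inequality gives $W^{1,p}(1)\subset V^{1/q-1/p}W^{1,q}(1)$, and Lemma~\ref{lem:S} gives $S(d,q,q)\le10S(d,p,q)$. So \emph{we assume $p\le q$ from now on}.

Let $Q=[0,1]^d$. We identify a function on $Q$ with its extension to $\mathbb T=\R^d/(2\Z)^d$ that is even in each coordinate. With the uniform probability measure on $\mathbb T$, this preserves the norms of the function and its gradient. The Fourier coefficients $\hat g(\xi)=\int_{\mathbb T}g(x)e^{-i\pi\xi\cdot x}\,dx$ of such an extension are real.

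\begin{lemma}\label{lem:halve}
Let $1\le p\le d$. The set of Lipschitz functions on $Q$ with $\|u\|_p\le1$ and $\|\nabla u\|_p\le1/(32w_p)$ can be partitioned into at most $\exp(C^d)$ parts of $L^p$ diameter at most $1/2$.
\end{lemma}

\begin{proof}
Let $Z\sim N(0,(p/d)I_d)$ and $Pg(x)=\E g(x+Z)$. Put $\kappa=e^{-\pi^2p}$ and $\Xi=\{\xi\in\Z^d:|\xi|^2\le d\}$. Then $|\Xi|\le\sum_{\xi\in\Z^d}e^{d-|\xi|^2}\le5^d$. The operator $P$ has Fourier multiplier $\exp(-\pi^2p|\xi|^2/(2d))$, so
\begin{equation}\label{eq:parseval}
\|Pg\|_2^2\le\sum_{\xi\in\Xi}|\hat g(\xi)|^2+\kappa\|g\|_2^2 .
\end{equation}

\emph{The code.} Let $d\nu(s)=p|s|^{p-1}ds$, $H=2\cdot5^d/\kappa$ and $J=\lceil6\cdot5^dH/\kappa\rceil$. Since $p\le d$, we have $J\le C^d$. Split $I=\{s:|s|^p\le H\}$ into $J$ intervals of $\nu$-measure $2H/J$. The code of $u$ is the list of integers
\[
\big\lfloor J\,\widehat{\one_{\{u>s\}}}(\xi)\big\rfloor ,
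\]
where $\xi\in\Xi$ and $s$ runs over the left endpoints of these intervals. There are at most $(2J+1)^{5^dJ}\le\exp(C^d)$ codes. Let $u$ and $v$ have the same code. We show that $\|u-v\|_p\le1/2$.

\emph{The smoothed level sets are close.} Put $g_s=\one_{\{u>s\}}-\one_{\{v>s\}}$. This vanishes unless $s$ lies between $u$ and $v$. By Fubini's theorem and Markov's inequality,
\begin{equation}\label{eq:gs}
\int\|g_s\|_1\,d\nu(s)\le2,\qquad\|g_s\|_2^2=\|g_s\|_1\le2|s|^{-p}.
\end{equation}
For $s\notin I$ it follows that $\sum_{\xi\in\Xi}|\hat g_s(\xi)|^2\le5^d\|g_s\|_1^2\le\kappa\|g_s\|_1$.

For $\xi\in\Xi$, the function $s\mapsto\hat g_s(\xi)$ is bounded by $1$ in absolute value and has total variation at most $2$. At each left endpoint its absolute value is at most $1/J$. Summing over the $J$ intervals,
\[
\int_I|\hat g_s(\xi)|^2\,d\nu(s)\le\frac{2H}J(1+2)\le5^{-d}\kappa .
\]
Combining these estimates with \eqref{eq:parseval} and \eqref{eq:gs},
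\begin{equation}\label{eq:5kappa}
\int\|Pg_s\|_2^2\,d\nu(s)\le2\kappa+\kappa+2\kappa=5\kappa .
\end{equation}

\emph{The functions are close.} Let $\delta_u(x)=(\E|u(x+Z)-u(x)|^p)^{1/p}$, and define $\delta_v$ likewise. By \eqref{eq:gauss}, $\|\delta_u\|_p\le w_p\|\nabla u\|_p\le1/32$, and the same holds for $v$. Suppose that
\[
v(x)+4\delta_v(x)<s<u(x)-4\delta_u(x).
\]
Markov's inequality gives $P\one_{\{u>s\}}(x)\ge3/4$ and $P\one_{\{v>s\}}(x)\le1/4$. The roles of $u$ and $v$ can be exchanged. Hence $|Pg_s(x)|\ge1/2$ for all $s$ in an interval of length
\[
\omega(x)=\big(|u(x)-v(x)|-4\delta_u(x)-4\delta_v(x)\big)_+ .
\]
An interval of length $\omega$ has $\nu$-measure at least $2(\omega/2)^p$. So \eqref{eq:5kappa} yields $2^{-p-1}\|\omega\|_p^p\le5\kappa$, and $\|\omega\|_p\le20e^{-\pi^2}<1/4$. Therefore $\|u-v\|_p\le1/4+8/32=1/2$.
\end{proof}

\noindent\textbf{Step 3b. A dictionary for $L^q$.} The next inequality converts $L^p$ accuracy into $L^q$ accuracy. Its proof is in Appendix~\ref{app:lemmas}.

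\begin{lemma}\label{lem:cube}
If $p\le q$ and $S<\infty$, every Lipschitz function $u$ on $Q$ satisfies
\[
\|u\|_q\le12S\big(\|\nabla u\|_p+10\|u\|_p/w_p\big).
\]
\end{lemma}

For a function $\psi$ on $Q$ and an axis-parallel cube $R$, let $\psi_R$ be $\psi$ composed with the translation and dilation taking $R$ to $Q$. Put $D=2d^2$.

\begin{proposition}\label{prop:dict}
There is a set $\gN$ of at most $\exp(C^d)$ functions on $Q$, each constant on the dyadic cubes of side $2^{-D}$, such that for every axis-parallel cube $R$ and Lipschitz $u:R\to\R$,
\[
\min_{\alpha,\beta\in\R,\ \psi\in\gN}\|u-\alpha-\beta\psi_R\|_{L^q(R)}\le CS|R|^\gamma\|\nabla u\|_{L^p(R)} .
\]
\end{proposition}

\begin{proof}
By scaling, it suffices to approximate the set $\mathcal B$ of Lipschitz functions on $Q$ with mean zero and $\|\nabla u\|_p\le1$. Averaging $u-u(\cdot+z)$ over $z\in[-1,1]^d$ shows that $\|u\|_p\le\sqrt d$ on $\mathcal B$.

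We claim that $\mathcal B$ splits into at most $\exp(C^d)$ parts of $L^p$ diameter at most $64w_p$. For $p\ge d$ one part suffices. For $p<d$, consider a part of diameter at most $\Delta$, where $\Delta\ge64w_p$, and pick $u_0$ in it. Lemma~\ref{lem:halve} applies to the functions $(u-u_0)/\Delta$, and splits the part into pieces of diameter at most $\Delta/2$. Start from $\Delta=2^d\cdot64w_p\ge2\sqrt d$ and repeat $d$ times. This gives at most $\exp(dC^d)$ parts, which proves the claim after enlarging $C$.

Pick $u_0$ in each part, and let $v$ be the average of $u_0(\cdot+z)$ over $z\in[-1/d,1/d]^d$. Then $v$ is even in each coordinate, and
\[
\|v-u_0\|_p\le d^{-1/2}\le w_p,\qquad\|\nabla v\|_p\le1,\qquad\|\nabla v\|_\infty\le d^d\|\nabla u_0\|_1\le d^d .
\]
By Lemma~\ref{lem:cube}, every $u$ in this part has $\|u-v\|_q\le12S(2+650)$. On each dyadic cube of side $2^{-D}$, let $\psi$ take the value of $v$ at the center. Then $\|v-\psi\|_\infty\le d^{d+1/2}2^{-D}\le d^{-1/2}\le20S$ by Lemma~\ref{lem:S}. These functions $\psi$ form $\gN$.
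\end{proof}

The energy $|\nabla f|^p$ may concentrate at arbitrarily small scales, so we also need to approximate on a cube with a hole. Write $\ell(R)$ for the side of $R$, and $3R$ for the concentric cube of side $3\ell(R)$. The following lemma is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:hole}
Let $d\ge2$, let $R'\subset R$ be axis-parallel cubes with $\ell(R')\le\ell(R)/8$, and let $u\in C^1(\overline R)$. There is a Lipschitz function $\tilde u$ on $R$, equal to $u$ on $R\setminus3R'$, with $\|\nabla\tilde u\|_{L^p(R)}\le10\|\nabla u\|_{L^p(R\setminus R')}$.
\end{lemma}

\noindent\textbf{Step 4a. The approximating class.} Assume $d\ge2$ until the end of Step 4d. Now let $N$ be a large integer, and put $\ell=(V/N)^{1/d}$ and $T=20\cdot6^dN$. For each of the $L^2$ radii $s=r_0(1+j/L^2)$, $1\le j\le L^2$, partition $M$ into the sets
\[
E_i^s=B_s(y_i)\setminus\bigcup_{i'<i}B_s(y_{i'}),\qquad i=1,\dots,L .
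\]
In the $i$-th chart take the grid of half-open cubes of side $\ell$. Those that meet $E_i^s$ are called \emph{$s$-roots}. A \emph{dyadic cube} means a dyadic subcube of a root, possibly the root itself, together with its chart. For large $N$ the roots lie inside their charts and have geodesic diameter at most $\eta=2\sqrt d\,\ell<r_0/(2L^2)$.

A function $h\in\gH_N$ is specified by a radius $s$, a list of at most $T$ dyadic cubes covering the $s$-roots, and a function $\alpha+\beta\psi_R$ with $\psi\in\gN$ for each listed cube $R$. At $x\in E_i^s$, it takes the value of the function attached to the smallest listed cube of the $i$-th chart that contains $x$.

Allowing several radii lets us control the overlap between charts. If $x$ lies in $s$-roots of two charts $i<i'$, it is within $\eta$ of both $B_s(y_i)$ and its complement. Thus $|\dist(x,y_i)-s|\le\eta$. For each $i$ this happens for at most one $s$. So $x$ lies in more than one $s$-root for at most $L$ values of $s$, and it never lies in more than $L$ of them. Consequently,
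\begin{equation}\label{eq:overlap}
\frac1{L^2}\sum_s\#\{s\text{-roots containing }x\}\le2\qquad\text{for all }x\in M .
\end{equation}

\noindent\textbf{Step 4b. Bounding the pseudo-dimension.} Fix $m\ge2T$ points with thresholds, and a radius $s$. The \emph{trace} of a dyadic cube of the $i$-th chart is the set of those points that lie in the cube and in $E_i^s$. Any two traces are nested or disjoint. Hence there are at most $2m$ nonempty traces, and at most $m$ \emph{branching} cubes, meaning cubes having two children with nonempty traces.

If $\psi_R$ is nonconstant on the trace of $R$, then $R$ is a branching cube or one of the first $D-1$ ancestors of such a cube. There are at most $mD$ such cubes $R$. Define a \emph{label} to be a nonempty trace together with a function on it, where the function is either zero or the restriction of a $\psi_R$ that is nonconstant there, with $R$ having that trace. There are at most $\Lambda m$ labels, where $\Lambda=2+D|\gN|\le\exp(C^d)$.

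Given $h\in\gH_N$, discard the listed cubes with empty trace. Among listed cubes with the same trace keep only the smallest. This leaves the values of $h$ at the $m$ points unchanged. These values lie in a vector space of dimension at most $2T$ that is determined by a set of at most $T$ labels: each point uses the label with the smallest trace containing it, and each label has two free coefficients.

There are at most $(e\Lambda m/T)^T$ such sets of labels. By Proposition~\ref{prop:sauer}, the number of patterns of $\gH_N$ is at most
\[
L^2\Big(\frac{e\Lambda m}T\Big)^T\Big(\frac{em}{2T}\Big)^{2T}.
\]
Take $N$ so large that $L^2\le4^T$. If all $2^m$ patterns occur, then $2^{m/T}\le e^3\Lambda(m/T)^3$, which forces $m/T\le C^d$. Hence, for an absolute constant $C_0$,
\begin{equation}\label{eq:pdim}
\dim_p(\gH_N)\le C_0^dN .
\end{equation}

\noindent\textbf{Step 4c. Choosing the cubes.} By density and the Sobolev embedding, it suffices to approximate smooth $f$ with $\|\nabla f\|_p\le1$. Suppose first that $p<\infty$, and let $d\mu=|\nabla f|^p\,d\vol$. Integrating \eqref{eq:overlap} against $\mu+\vol/V$, we find $s$ with
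\[
\sum_{s\text{-roots }R}\big(\mu(R)+\vol(R)/V\big)\le4 .
\]
Each root has volume at least $V/(2N)$, so there are at most $8N$ roots.

Call a dyadic cube \emph{heavy} if $\mu(R)>1/N$, and \emph{light} otherwise. There are finitely many heavy cubes. List all light roots, and process each heavy root as follows. To \emph{process} a heavy cube $R$, choose a minimal heavy dyadic cube $R'\subseteq R$ with $\mu(R\setminus R')\le1/N$, and do the following.
\begin{enumerate}
\item If $\ell(R')\ge\ell(R)/4$, list all dyadic cubes of side $\ell(R')$ in $R\setminus R'$.
\item Otherwise, list $R$ itself, and all dyadic cubes of side $\ell(R')$ in $(R\cap3R')\setminus R'$.
\item In either case, list the light children of $R'$ and process its heavy children.
\end{enumerate}
The listed cubes cover the roots.

The processed cubes form a forest. In the following count, sets in different charts are regarded as disjoint, so the total mass is at most $4$. The leaves are disjoint and heavy, so there are at most $4N$ of them. Hence at most $4N$ nodes have two or more successors. If $R$ has exactly one successor $R''$, then $\mu(R\setminus R'')>1/N$ by minimality of $R'$. These sets $R\setminus R''$ are disjoint, so there are at most $4N$ such nodes. Altogether, at most $8N+12N(4^d+2^d)\le T$ cubes are listed.

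\medskip
\noindent\textbf{Step 4d. Concluding the upper bound.} For a cube $R$ that lists itself under rule 2, put $R^\sharp=R\setminus R'$. It is the smallest listed cube precisely on $R\setminus3R'$, and these sets $R^\sharp$ are pairwise disjoint. For every other listed cube put $R^\sharp=R$. These cubes are light and pairwise disjoint. Thus
\[
\mu(R^\sharp)\le1/N,\qquad\sum_{R\text{ listed}}\mu(R^\sharp)\le8 .
\]
Apply Proposition~\ref{prop:dict} to $f$ on each listed cube, first using Lemma~\ref{lem:hole} if $R^\sharp\ne R$. Passing between Euclidean and Riemannian norms costs an absolute factor, and $|R|^\gamma\le(V/N)^\gamma$ because $\gamma\ge0$. We obtain $h\in\gH_N$ whose $L^q$ error on the region assigned to $R$ is at most $CS(V/N)^\gamma\mu(R^\sharp)^{1/p}$. Since $p\le q$,
\begin{equation}\label{eq:error}
\|f-h\|_q\le CS\Big(\frac VN\Big)^\gamma\Big(\sum_R\mu(R^\sharp)^{q/p}\Big)^{1/q}
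\le CS\Big(\frac VN\Big)^\gamma N^{1/q-1/p}=CSV^\gamma N^{-1/d},
\end{equation}
with a maximum in place of the sum if $q=\infty$. If $p=q=\infty$, choose $s$ using only the measure $\vol/V$ and list just the roots. Proposition~\ref{prop:dict} then gives the final bound of \eqref{eq:error} directly. Taking $N=\lfloor n/C_0^d\rfloor$ in \eqref{eq:pdim} and \eqref{eq:error} proves the upper bound for $d\ge2$.

For $d=1$, $M$ is a circle. Cut it into at most $2N$ arcs $I$ with $|I|\le V/N$ and, if $p<\infty$, $\mu(I)\le1/N$. A constant approximates $f$ on $I$ with error at most $|I|^\gamma\|f'\|_{L^p(I)}$. The total error is at most $V^\gamma/N\le20SV^\gamma/N$. There are at most $(em/2N)^{2N}$ ways to divide $m\ge2N$ points among at most $2N$ arcs. So these step functions have at most $(em/2N)^{4N}$ patterns, and pseudo-dimension at most $CN$. This completes the proof of Theorem~\ref{thm:main}.\qed

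\subsection{Relationship with Existing Bounds}
Since $n+\log n\sim n$, the exponent in \eqref{eq:old} is the correct one. Its constant for $k=1$ decays exponentially with $d$, whereas Theorem~\ref{thm:main} shows that the true constant, at unit volume, is never smaller than $c/\sqrt d$. For small $\varepsilon$, the least pseudo-dimension $n(\varepsilon)$ that achieves error $\varepsilon$ satisfies
\[
(cSV^\gamma/\varepsilon)^d\le n(\varepsilon)\le(CSV^\gamma/\varepsilon)^d .
\]
This exposes a gap between error norms that the rate conceals. For Lipschitz functions on a manifold of unit volume, $\varepsilon\,n(\varepsilon)^{1/d}$ has order $d^{-1/2}$ in $L^2$ and order $d^{1/2}$ in $L^\infty$.

At the critical exponent $q=dp/(d-p)$ with $p<d$, the Sobolev ball is not compact in $L^q$. Its entropy numbers and Kolmogorov widths therefore do not tend to zero. Nevertheless, Theorem~\ref{thm:main} shows that the rate of \citet{MR99} persists, with no logarithmic loss.

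For $p=q=2$ and fixed $k$, Theorem~\ref{thm:higher} determines the asymptotic constant up to a factor $1+O(d^{-1}\log d)$ as $d\to\infty$. The upper bound is attained by the span of the first $n$ Laplace eigenfunctions. For large $n$, no class of the same pseudo-dimension, including any class of neural networks, can reduce the worst-case error of this linear space by more than such a factor.

\section{Conclusion}
Up to an absolute factor, the asymptotic difficulty of approximating $W^{1,p}(1)$ on a compact manifold is determined by the dimension, the volume, and one Euclidean Sobolev constant. Curvature and injectivity radius affect only the point at which this regime begins. We have not shown that $n^{1/d}\rho_n$ converges, and it would be interesting to know whether an exact Weyl law holds. For $k\ge2$, our results leave open the sharp dependence on $d$ outside the range $q\le2\le p$.

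\appendix
\section{Sobolev Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:S}]
The function $u=(r_d-|x|)_+$ has $\|\nabla u\|_p=1$. It is at least $r_dq_*/(2d)$ on a ball of volume $(1-q_*/(2d))^d\ge2^{-q_*}$. Hence $S\ge r_dq_*/(4d)\ge w_q/20$.

Now let $q\le p$, and let $u$ vanish outside $B$. Integration along half-chords gives $\|u\|_q\le r_d\|\nabla u\|_q$. For $q<\infty$, the divergence theorem also gives
\[
d\int|u|^q=-\int x\cdot\nabla|u|^q\le q\,r_d\|u\|_q^{q-1}\|\nabla u\|_q .
\]
Since $|B|=1$, we have $\|\nabla u\|_q\le\|\nabla u\|_p$. Thus $S\le r_dq_*/d\le w_q/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
View $u$ as a periodic function on $\R^d$, as in Step 3a. Let $p_*=\min(p,d)$ and $t=r_dp_*/(2d)\ge w_p/10$. The cutoff $\chi(x)=\min\{1,(r_d-|x|)_+/t\}$ vanishes outside $B$, and equals $1$ on a ball $B'$ with $|B'|\ge2^{-p_*}$. Put $G=|\nabla u|+10|u|/w_p$. The definition of $S$, applied to $\chi(\cdot-z)u$, gives
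\[
\|u\|_{L^q(B'+z)}\le S\,\Psi(z),\qquad\text{where }\Psi(z)=\|G\|_{L^p(B+z)} .
\]
The unit lattice cubes meeting $B+z$ lie in a ball of radius $r_d+\sqrt d\le6r_d$, so there are at most $6^d$ of them. Therefore $\Psi\le6^{d/p}\|G\|_p$. Recall that $d(1/p-1/q)\le1$, since $\gamma\ge0$. For $q=\infty$, taking the supremum over $z$ finishes the proof.

For $q<\infty$, the mean of $\Psi^p$ over $\mathbb T$ is $\|G\|_p^p$. Averaging over $z$ gives
\[
2^{-p_*}\|u\|_q^q\le S^q\,(\sup\Psi)^{q-p}\,\|G\|_p^p\le S^q\,6^{d(q/p-1)}\|G\|_p^q\le(6S\|G\|_p)^q .
\]
As $p_*\le q$, we conclude that $\|u\|_q\le12S\|G\|_p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hole}]
Take the cubes closed, and let $a=\ell(R')$. After a translation and reflections, $R'=[0,a]^d$ and $R$ extends at least to the value $4a$ in each of the first two coordinates. Put $U=R\cap3R'$, $v_1=2ae_1$ and $v_2=2ae_2$. The sets $U+v_1$, $U+v_2$ and $U+v_1+v_2$ lie in $R$ and miss the interior of $R'$.

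Let $\chi(x)=\min\{1,\dist_\infty(x,R')/a\}$, where $\dist_\infty$ is the $\ell^\infty$ distance. Define $\tilde u=\chi u+(1-\chi)u(\cdot+v_1)$ on $U$, and $\tilde u=u$ on $R\setminus U$. This function is Lipschitz. Let $G$ equal $|\nabla u|$ on $R\setminus\operatorname{int}R'$ and zero elsewhere. Almost everywhere in $R$,
\[
|\nabla\tilde u|\le G+G(\cdot+v_1)+a^{-1}|u(\cdot+v_1)-u|\,\one_{U\setminus R'} .
\]
Let $x\in U\setminus R'$. If the segment from $x$ to $x+v_1$ meets the interior of $R'$, then $x_1<0$. In that case the path $x\to x+v_2\to x+v_1+v_2\to x+v_1$ avoids this interior, because its three segments have first coordinate negative, second coordinate at least $a$, and first coordinate at least $a$, respectively.

In either case, $|u(x+v_1)-u(x)|$ is at most the sum of the integrals of $G$ along these four segments, each of length $2a$. By Minkowski's inequality, the last term in the display has $L^p$ norm at most $8\|G\|_p$. Hence $\|\nabla\tilde u\|_{L^p(R)}\le10\|G\|_p$.
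\end{proof}

\section{Proof of Theorem \ref{thm:higher}}\label{app:higher}
In this appendix, $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ with $M$ and $k$ fixed.

\medskip
\noindent\textbf{Step 1. Proof of (a).} By H\"older's inequality it suffices to treat $p=\infty$ and $q=1$. Take the functions $F_a$ from \eqref{eq:Fa} with $q=1$. For large $n$ we have $t=(V/n)^{1/d}/(6400\sqrt d)$. Put $\sigma=t/1000$ and $P_\sigma v(x)=\E v(x+\sigma Y)$, where $Y\sim N(0,I_d)$.

For bounded $v$ we have $\partial^\alpha P_\sigma v(x)=\sigma^{-|\alpha|}\E[v(x+\sigma Y)H_\alpha(Y)]$. Here the Hermite polynomials $H_\alpha$ are orthogonal, with $\E H_\alpha(Y)^2=\alpha!$. By Bessel's inequality, the Euclidean derivatives satisfy
\begin{equation}\label{eq:hermite}
|\partial^jP_\sigma v|^2=\sum_{|\alpha|=j}\frac{j!}{\alpha!}(\partial^\alpha P_\sigma v)^2\le j!\,\sigma^{-2j}P_\sigma(v^2).
\end{equation}

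Fix a smooth partition of unity $(\eta_i)$ subordinate to the balls $B_{r_0}(y_i)$. Fix smooth functions $\zeta_i:M\to[0,1]$, equal to $1$ on $B_{r_0}(y_i)$ and supported in $B_{2r_0}(y_i)$. Define $f_a=\sum_i\zeta_iP_\sigma(\eta_iF_a)$, where the $i$-th term is computed in the $i$-th chart. By \eqref{eq:gauss} and the distortion bounds, for large $n$,
\[
\|f_a-F_a\|_1\le8\sigma\sum_i\|\nabla(\eta_iF_a)\|_1\le8\sigma V/t+O(\sigma)\le V/64 .
\]
With \eqref{eq:Fawidth}, this gives $\rho_n(\{f_a\},L^1)\ge V/64$.

In a chart, $\nabla^j(\zeta_iv)$ differs from $\zeta_i\partial^jv$ by lower-order derivatives of $v$ with bounded coefficients. So \eqref{eq:hermite} and $|F_a|\le1$ give, uniformly in $a$,
\[
|\nabla^jf_a|\le2^j\sqrt{j!}\,\sigma^{-j}\sum_i\zeta_i\big(P_\sigma(\eta_i^2)\big)^{1/2}+O(\sigma^{1-j}).
\]
The sum converges uniformly to $\sum_i\eta_i=1$. Thus for large $n$ we have $\|\nabla^jf_a\|_\infty\le2^{k+1}\sqrt{k!}\,\sigma^{-k}$ for all $j\le k$. Rescaling the $f_a$, we obtain
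\[
\rho_n(W^{k,\infty}(1),L^1)\ge\frac{V\sigma^k}{2^{k+7}\sqrt{k!}}\ge\Big(\frac c{\sqrt{kd}}\Big)^kV\Big(\frac Vn\Big)^{k/d}.
\]

\noindent\textbf{Step 2. Proof of (b).} This is the classical spectral bound, adapted to the covariant norm. By H\"older's inequality it suffices to treat $p=q=2$. The width is then unchanged if we replace $\vol$ by the probability measure $\vol/V$, and we do so from now on.

Let $\varphi_1,\varphi_2,\dots$ be a real orthonormal eigenbasis of the nonnegative Laplacian $\mathcal L$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Weyl's law and its local form \citep{Hor68} state that
\begin{equation}\label{eq:weyl}
\lambda_n^{-1/2}\sim(2\pi r_d)^{-1}(V/n)^{1/d},\qquad
\frac1n\sum_{j\le n}\varphi_j^2\to1\ \text{ uniformly on }M .
\end{equation}
The norm $\|f\|_{H^j}=\|(1+\mathcal L)^{j/2}f\|_2$ is equivalent to the $W^{j,2}$ norm. The operators $(\nabla^k)^*\nabla^k$ and $\mathcal L^k$ have the same principal symbol, so their difference has order at most $2k-1$. Hence for smooth $f$ and $g$,
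\begin{equation}\label{eq:symbol}
\langle\nabla^kf,\nabla^kg\rangle=\langle\mathcal L^kf,g\rangle+O\big(\|f\|_{H^k}\|g\|_{H^{k-1}}\big).
\end{equation}

Let $f\in W^{k,2}(1)$ be smooth, and let $g$ be its component orthogonal to $\varphi_1,\dots,\varphi_n$. Uniformly in $f$, we have $\|g\|_{H^k}\le\|f\|_{H^k}=O(1)$ and $\|g\|_{H^{k-1}}=o(1)$. Put $X=\langle\mathcal L^kg,g\rangle=\langle\mathcal L^kf,g\rangle$. Two applications of \eqref{eq:symbol} give
\[
X\le\|\nabla^kg\|_2+o(1)\le\sqrt X+o(1).
\]
So $X\le1+o(1)$, and $\|g\|_2\le(1+o(1))\lambda_n^{-k/2}$. The span of $\varphi_1,\dots,\varphi_n$ has pseudo-dimension $n$, and (b) follows from \eqref{eq:weyl} and \eqref{eq:rd}.

\medskip
\noindent\textbf{Step 3. Proof of (c).} Let $N=d^3n$, and put $g_a=N^{-1/2}\sum_{j\le N}a_j\varphi_j$ for uniform $a\in\{\pm1\}^N$. Then $\|g_a\|_2=1$. By \eqref{eq:symbol}, $\|\nabla^jg_a\|_2\le(1+o(1))\lambda_N^{k/2}$ for all $j\le k$. By \eqref{eq:weyl}, for large $n$,
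\[
\E\|g_a\|_4^4\le3\int\Big(\frac1N\sum_{j\le N}\varphi_j^2\Big)^2\le4 .
\]
Let $\dim_p(\gH)\le n$, and choose any $h_a\in\gH$ for each $a$. Let $\mathcal C$ clamp values to $[-\sqrt d,\sqrt d]$. Clamping increases neither distances nor pseudo-dimension, so
\begin{equation}\label{eq:clamp}
\|g_a-h_a\|_2\ge\langle\mathcal Cg_a-\mathcal Ch_a,g_a\rangle\ge1-\frac{\|g_a\|_4^4}d-\max_{a'}\langle\mathcal Ch_{a'},g_a\rangle .
\end{equation}

We use the packing bound of \citet{Hau95}. For a class of pseudo-dimension at most $n$ with values in $[-\beta,\beta]$, it says that a subset that is $\delta$-separated in $L^1$ of a probability measure, where $0<\delta\le2\beta$, has at most $e(n+1)(4e\beta/\delta)^n$ elements. Differences $u$ of clamped functions satisfy $\|u\|_2^2\le2\sqrt d\,\|u\|_1$. So a subset of $\{\mathcal Ch_{a'}\}$ that is $\varepsilon\sqrt d$-separated in $L^2$ has at most $e(n+1)(8e/\varepsilon^2)^n$ elements, for $0<\varepsilon\le2$.

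By Bessel's inequality, the centered process $u\mapsto\sqrt N\langle u,g_a\rangle=\sum_ja_j\langle u,\varphi_j\rangle$ has subgaussian increments in the $L^2$ metric. Dudley's entropy bound \citep{BLM13} now gives
\[
\E\max_{a'}\langle\mathcal Ch_{a'},g_a\rangle
\le C\sqrt{\frac dN}\int_0^2\sqrt{\log\big(e(n+1)(8e/\varepsilon^2)^n\big)}\,d\varepsilon
\le C\sqrt{\frac{dn}N}=\frac Cd .
\]
Taking expectations in \eqref{eq:clamp}, we find $a$ with $\|g_a-h_a\|_2\ge1-C/d$. Rescaling the $g_a$ into $W^{k,2}(1)$ yields
\[
\rho_n(W^{k,2}(1),L^2)\ge(1-C/d-o(1))\,\lambda_N^{-k/2}.
\]
By \eqref{eq:weyl}, $\lambda_N^{-k/2}\sim d^{-3k/d}(2\pi r_d)^{-k}(V/n)^{k/d}$, which proves (c).\qed

\end{document}
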